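# Paradoxical segments of a neuron inhibited by several pacemakers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The response of a pacemaker neuron to periodic inhibition is described by a devil's staircase, whose plateaus are the 'paradoxical segments' seen in experiments. We study what becomes of this staircase when an integrate-and-fire pacemaker receives instantaneous shunting inhibition from $d$ periodic spike trains with a Diophantine frequency vector. For $d\ge 2$ the firing frequency is an absolutely continuous function of the common input rate. For $d=2$ the plateaus are still dense near the onset of firing. For $d\geq 3$ the staircase is destroyed: the heights of the plateaus are nowhere dense. These statements hold for all synaptic strengths. If $d\ge3$ and the synapses are sufficiently strong, a given compact parameter range meets only finitely many plateaus.

## 1 Introduction

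In 1964, Perkel, Schulman, Bullock, Moore and Segundo reported that a pacemaker neuron can be made to fire faster by inhibiting it more often [12]. This happens on certain ranges of the input frequency, the *paradoxical segments*, on which the neuron locks to its input and the two frequencies are proportional. For a single periodic input these ranges are the plateaus of the rotation number of a circle map, and they are well understood [2, 9, 10].

A neuron usually has more than one presynaptic partner. Jäger [7] showed that large classes of ergodically forced integrate-and-fire models have a unique firing frequency (see also [8]). He singled out the case of $d$ independent presynaptic pacemakers and remarked that locking may then occur at frequencies rationally related to those of the inputs. Such frequencies are dense, and it is natural to ask which of them really give rise to a paradoxical segment. We show that the answer is different for one, for two and for more than two inputs.

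We first describe the model. The membrane potential obeys
$$\dot V=F(V),\qquad V(t^+)=0\ \text{ if } V(t)=1, \tag{1.1}$$
where $F:[0,1]\to(0,\infty)$ is Lipschitz-continuous and non-increasing. Examples are the perfect integrator $F=b$ and the leaky integrate-and-fire model $F(V)=-aV+b$ with $b>a>0$. Without input, the neuron fires with frequency $\nu_0=(\int_0^1dV/F)^{-1}$. The $j$-th presynaptic neuron fires periodically with frequency $\lambda\omega_j>0$, and each of its pulses acts by
$$V\mapsto\alpha_jV,\qquad 0<\alpha_j<1. \tag{1.2}$$
This models a brief increase of the membrane permeability, with reversal potential equal to the reset value. Small $\alpha_j$ means a strong synapse. We normalise $\omega_1=1$ and assume that $\omega=(\omega_1,\dots,\omega_d)$ is *Diophantine*: for some $c,\varsigma>0$,
$$|k\cdot\omega|\ge c|k|^{-\varsigma}\qquad\forall k\in\mathbb Z^d\setminus\{0\}. \tag{1.3}$$
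Almost every $\omega$ has this property.

By [7] and a rescaling of time, for almost all phases of the inputs the firing frequency is
$$\nu(\lambda)=\lambda\,\rho(\nu_0/\lambda),$$
where $\rho(s)$ is a non-decreasing fibred rotation number. A *plateau* is a maximal non-degenerate interval on which $\rho$ is constant and positive. Thus plateaus correspond to paradoxical segments, in the sense of exact proportionality of $\nu$ and $\lambda$. We denote the set of their heights by $\mathcal H$.

For $d=1$, the set $\mathcal H$ consists of the positive rationals and $\rho$ is a singular function. A second input changes the measure-theoretic picture completely.

**Theorem 1.1.** *Assume (1.1)–(1.3) and $d\ge2$. Then $\rho$ is absolutely continuous on compact subintervals of $(0,\infty)$.*

In particular, every interval on which $\rho$ is not constant contains a set of unlocked parameters of positive measure. Our main result is that a third input also changes the topological picture.

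**Theorem 1.2.** *Assume (1.1)–(1.3) and $d\ge3$.*

*(a) At every $s>0$, either all four Dini derivatives of $\rho$ are positive and finite, or $\rho'(s)=0$ and $\rho(s)$ is a rational combination of $\omega_1,\dots,\omega_d$.*

*(b) Every open interval on which $\rho$ is not constant contains an open subinterval on which $\rho$ is bi-Lipschitz. The set $\mathcal H$ is nowhere dense and does not accumulate at $0$.*

*(c) For every compact interval $I_0\subset(0,\infty)$ there is $\alpha_0=\alpha_0(I_0,\omega)>0$ with the following property. If all $\alpha_j\le\alpha_0$, then only finitely many plateaus meet $I_0$, and outside finitely many of its level sets $\rho$ is locally bi-Lipschitz on $I_0$.*

Three inputs are really needed for this.

**Theorem 1.3.** *Assume (1.1)–(1.3) and $d=2$. Then there is $\rho_0>0$ such that every number $k\cdot\omega\in(0,\rho_0)$ with $k\in\mathbb Z^2$ belongs to $\mathcal H$.*

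Hence, for two inputs and near the onset of firing, the graph of $\rho$ is an absolutely continuous devil's staircase.

For quasiperiodically forced circle homeomorphisms, Bjerklöv and Jäger [1] proved that plateaus occur only at rationally related rotation numbers. Later work has shown that plateaus are abundant or topologically generic [15, 16, 17], including for continuous multi-frequency forcing [18]. Theorem 1.2 goes in the opposite direction.

Its closest relatives concern linear Schrödinger cocycles, whose plateaus are spectral gaps. There, double resonances open dense gaps for one forcing frequency [14, 5]. Chulaevsky and Sinai [4] predicted that this mechanism fails for two frequencies, and Goldstein, Schlag and Voda [6] proved this for large analytic potentials under non-degeneracy conditions. Since one of our inputs serves as a clock, these two cases correspond to $d=2$ and $d=3$. We owe the heuristic picture to these works. Their methods do not apply to a nonlinear, discontinuous system, and ours rest on order preservation instead. To our knowledge, Theorem 1.2 is the first result of this kind for an explicit non-projective family. Parts (a) and (b) need no large parameter and no genericity assumption.

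We do not know whether the plateaus are dense in the whole parameter range for $d=2$, or whether the assumption of strong synapses can be dropped in Theorem 1.2(c).

## 2 A single pacemaker revisited

This section is informal and is not used in the proofs. In a suitable phase variable, the neuron rotates uniformly between pulses and each pulse contracts the circle. The contraction has a discontinuity at the threshold, because a pulse just before a spike delays it, while a pulse just after a spike has almost no effect. A small change of $s$ can therefore change the firing frequency only through *critical* pulses, which arrive when the neuron is very close to the threshold.

For one periodic input, only a null set of parameters has arbitrarily critical pulses. This explains the complete devil's staircase (see [9, 2], and [11] for the affine case). With several inputs we can also vary their relative phases $\theta_j$, and the phases for which a given pulse is critical lie near a hypersurface.

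The basic observation concerns the normals of these hypersurfaces. The phase of the neuron at a pulse of input $j$ increases with $\theta_j$ and decreases with every other $\theta_i$. If $d=2$, the normals for the two inputs are opposite. The spikes gained at one hypersurface can then be lost again at the other, and this produces plateaus. If $d\ge3$, the hypersurfaces for different inputs are automatically transversal. Up to errors of almost second order, critical pulses of different inputs then act independently. This yields an approximate Cauchy functional equation, which forces $\rho$ to grow at comparable rates on all small scales.

## 3 Construction of the phase flow

From now on $d\ge2$. Extend $F$ to $\mathbb R$ by constants, and let
$$\chi(V)=\nu_0\int_0^V\frac{dv}{F(v)},\qquad f_j(x)=\chi(\alpha_j\chi^{-1}(x)).$$
Then $f_j'(\chi(V))=\alpha_jF(V)/F(\alpha_jV)$. Thus the $f_j$ are commuting $C^1$-maps with
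$$f_j(0)=0,\qquad 0<\beta\le f_j'\le\alpha:=\max_j\alpha_j$$
for some $\beta$. We fix a compact interval $I\subset(0,\infty)$ of parameters $s$ and study $\rho$ on its interior. Positive constants $c,C$ may depend on the model and on $I$. Estimates containing $o(1)$ are uniform in $s$.

Let $p_j=1/\omega_j$ and $(\theta,s)\in\mathbb R^d\times I$. A *pulse of type $j$* is a pair $P=(j,m)$ with $m\in\mathbb Z$. It occurs at time $t_P=\theta_j+mp_j$. An *orbit* is a left-continuous function $x(t)$ with slope $s$ between pulses, together with an integer *label* $\sigma_P$ for each pulse, such that
$$\sigma_P\le x(t_P)\le\sigma_P+1,\qquad x(t_P^+)=\sigma_P+f_j\big(x(t_P)-\sigma_P\big). \tag{3.1}$$
Simultaneous pulses carry the same label, and their maps are composed. The neuron corresponds to the choice $\sigma_P=\lfloor x(t_P)\rfloor$, with $x$ equal to the number of spikes plus $\chi(V)$. Allowing both choices at integers ensures that limits of orbits are orbits.

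An orbit is *complete* if it is defined on all of $\mathbb R$. Complete orbits exist, as limits of orbits started in the remote past.

**Remark 3.1.** (a) If two orbits with the same parameters satisfy $x(t)<y(t)$, this persists for all later times, and the labels of $x$ are at most those of $y$. Integer translates of orbits are orbits.

(b) After a pulse, $x-\sigma_P\in[0,\alpha]$. Hence labels are non-decreasing in time, and pulses less than $(1-\alpha)/\max I$ apart have the same label.

(c) An ergodically forced monotone cocycle on $\mathbb R$ that commutes with integer translations and has bounded displacement over times in $[0,1]$ has an almost surely constant rotation number [7, Theorem 3.1]. Together with (a), this gives $x(t)/t\to\rho(s)$ for almost every $\theta$ and all orbits.

A common translation of all $\theta_j$ only shifts time. We may therefore set $\theta_1=0$ and regard $\theta$ as a point of the torus $\Theta=\prod_{j\ge2}\mathbb R/p_j\mathbb Z$, with Haar probability measure $\mu$. The time-one map $T\theta=\theta-(1,\dots,1)$ is uniquely ergodic. For $h\in\mathbb R^d$, the point of $\Theta$ with coordinates $\theta_j+h_j-h_1$ is again denoted by $\theta+h$. The sets defined below by the existence of orbits are projections of Borel sets, and hence Lebesgue measurable.

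If we prescribe an ordered list of pulses with labels and drop the inequalities in (3.1), we obtain a *formal orbit*. It is defined for arbitrary pulse times $t_1,\dots,t_r$, initial time $t_0$ and final time $t_{r+1}$. By the chain rule, its final value $X$ satisfies
$$
\begin{gathered}
\frac{\partial X}{\partial x(t_0)}=\kappa_1\cdots\kappa_r,\qquad
\frac{\partial X}{\partial t_k}=-s(1-\kappa_k)\kappa_{k+1}\cdots\kappa_r\quad(1\le k\le r),\\
\frac{\partial X}{\partial s}=\sum_{k=0}^r(t_{k+1}-t_k)\,\kappa_{k+1}\cdots\kappa_r,
\end{gathered}\tag{3.2}
$$
with $\kappa_k\in[\beta,\alpha]$.

We will compare orbits whose parameters are *$\varepsilon$-close* to $(\theta,s)$ in the maximum norm, for small $\varepsilon$. Since pulses may change their order, we group the pulses of $\theta$ into *clusters*, joining consecutive pulses that are at most $4\varepsilon$ apart. A cluster contains at most one pulse of each type, and each orbit has a single label on it. Let $a_k$ be the time of the first pulse of the $k$-th cluster, minus $2\varepsilon$. For all $\varepsilon$-close parameters, this cluster consists of the pulses in $(a_k,a_{k+1})$.

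**Lemma 3.2.** *Let $x,y$ be orbits with parameters $\varepsilon$-close to $(\theta,s)$. Let $(\Delta\theta,\Delta s)$ be the parameter of $y$ minus that of $x$, and $D_k=y(a_k)-x(a_k)$. Let $j$ run over the types in the $k$-th cluster.*

*(a) If the labels agree on this cluster, then*
$$D_{k+1}=\kappa D_k-\sum_jw_j\Delta\theta_j+\gamma\Delta s,$$
*where $\beta^d\le\kappa\le\alpha$, $c\le w_j\le C$ and $c(a_{k+1}-a_k)\le\gamma\le2$.*

*(b) If $y$ has the larger label, then $D_{k+1}\ge c$.*

*(c) If $y$ has the smaller label, then $D_k\le C\max_j|\Delta\theta_j|+C\varepsilon^2$.*

*(d) If the labels differ, then $\operatorname{dist}(x(a_k),\mathbb Z)\le|D_k|+C\varepsilon$.*

*Proof.* For (a), integrate (3.2) along the segment joining the two sets of data. Changes of order cause no jumps, since the $f_j$ commute. In (b), Remark 3.1(b) gives $D_{k+1}\ge1-\alpha-C\varepsilon$.

Let $t^x,t^y$ be the times at which $x,y$ first meet the cluster. They are within $3\varepsilon$ of $a_k$ and within $\max_j|\Delta\theta_j|$ of each other. If $y$ has the smaller label, there is an integer $\sigma$ with $y(t^y)\le\sigma\le x(t^x)$. This gives (c) and, together with the symmetric case, (d). ∎

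## 4 Critical pulses

A *word* of length $n$ records the types and label increments of $n$ consecutive pulses on some orbit with $s\in I$. Simultaneous pulses may be listed in any order. The next proof follows the multiplicity argument for piecewise affine maps (compare [3]).

**Lemma 4.1.** *There are $e^{o(n)}$ words of length $n$.*

*Proof.* Describe the state after a pulse by $(u,b_1,\dots,b_d,s)$, where $u=x-\sigma\in[0,\alpha]$ and $b_j\in[0,p_j]$ is the waiting time for the next pulse of type $j$. A step of type $j$ with increment $k\ge0$ is allowed if
$$b_j=\min_ib_i\quad\text{and}\quad 0\le u+sb_j-k\le1.$$
So there are finitely many steps, and each is a continuous map on a closed subset of a compact state space.

From a given state, at most $C(L+1)$ sequences of $L$ steps are allowed. Indeed, two given types coincide at most once, since $p_i/p_j$ is irrational. This leaves at most $C$ sequences of types. Fix one of them. By Remark 3.1(a), different label histories lead to different values of $x$, and these lie in an interval of length less than $1$. At most one of them is an integer, so each step adds at most one history.

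By closedness and compactness there is $r=r(L)>0$ such that the same bound holds for all states in a set of diameter $r$ taken together. Further, if two states follow the same steps, their distance never exceeds $C$ times the initial distance. This is because the differences of the pulse times stay constant and the $f_j$ contract. Covering the state space by sets of diameter $r/C$, we find at most $C_L(C(L+1))^k$ words of length $kL$. As $L$ is arbitrary, the lemma follows. ∎

We call a pulse $P$ *$\delta$-critical* for $(\theta,s)$ if some complete orbit with $\delta$-close parameters comes within $\delta$ of an integer at a time in $[t'_P-\delta,t'_P]$. Here $t_P'$ is the time of $P$ for that orbit. Such a pulse is $(\delta+\varepsilon)$-critical for all parameters $\varepsilon$-close to $(\theta,s)$.

Let $K_j(s,\delta)\subset\Theta$ be the set of $\theta$ with a $\delta$-critical pulse of type $j$ in $[0,1]$, and let $K=\bigcup_jK_j$.

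**Proposition 4.2.** *As $\delta\to0$, the following holds uniformly in $m\in\mathbb Z$.*

*(a) $\mu(K(s,\delta))\le\delta^{1-o(1)}$.*

*(b) If $d\ge3$ and $i\ne j$, then $\mu\big(K_i(s,\delta)\cap T^mK_j(s,\delta)\big)\le\delta^{2-o(1)}$.*

*(c) If $d=2$, the set of $s\in I$ with $K_1(s,\delta)\cap T^mK_2(s,\delta)\neq\emptyset$ is covered by $\delta^{-o(1)}$ intervals of length $\delta$.*

*Proof.* Let $P$ be a $\delta$-critical pulse of type $j$ in $[0,1]$. Take an orbit and a time $t$ as in the definition, and list the last $n=\lceil\log_\alpha\delta\rceil$ pulses before $t$ with their labels. Start a formal orbit at the first of these, with value equal to its label. Evaluate it at $t_P$ and subtract the integer near $x(t)$.

This defines a $C^1$-function $X$ on $\mathbb R^d\times I$, invariant under common translations of the $\theta_i$. By Lemma 4.1, only $\delta^{-o(1)}$ such functions arise as $\theta$ ranges over a fundamental domain and $s$ over $I$.

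Every type occurs among the last $C$ pulses. So (3.2) and translation invariance give, everywhere,
$$c\le\partial_{\theta_j}X\le C,\qquad -C\le\partial_{\theta_i}X\le-c\quad(i\ne j). \tag{4.1}$$
For phases within $\delta$ of those of the chosen orbit, the time gaps in the list lie in $[-C\delta,C]$, and one of the last $d+1$ gaps is at least $c$. For such phases we therefore also have $c\le\partial_sX\le C$ on all of $I$. Finally $|X(\theta,s)|\le C\delta$, since changing the initial value costs at most $\alpha^n$.

By (4.1), each condition $|X|\le C\delta$ defines a set of phases of measure at most $C\delta$. This proves (a).

For (b), consider functions $X$ of type $i$ and $Y$ of type $j$. The second is composed with one of boundedly many translations representing $T^{-m}$ on a fundamental domain. Choose $l\notin\{i,j\}$ and vary only $(\theta_i,\theta_l)$, by $(u,v)$. If $uv\le0$, then $X$ changes by at least $c(|u|+|v|)$. If $uv\ge0$, the same is true for $Y$. Hence $\{|X|,|Y|\le C\delta\}$ meets each such plane in a set of diameter at most $C\delta$, and Fubini's theorem gives (b).

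For (c), one of the two functions increases with $\theta_2-\theta_1$, the other decreases, and both increase with $s$. By the same argument, the pairs $(\theta_2-\theta_1,s)$ belonging to given $X,Y$ form a set of diameter at most $C\delta$. ∎

**Corollary 4.3.** *We have $\rho(s+\varepsilon)-\rho(s)\le\varepsilon^{1-o(1)}$. In particular, $\rho$ is continuous.*

*Proof.* Let $x$ be a complete orbit for $(\theta,s)$, and let $y$ be an orbit for $(\theta,s+\varepsilon)$ with $y(0)=x(0)$. Put $b=\varepsilon/(1-\alpha)$. We claim that $y\le x+k+b$ at every pulse, where $k$ counts the earlier pulses since time $0$ at which $\operatorname{dist}(x,\mathbb Z)\le b$.

Indeed, if the current pulse is not of this kind, then $y\le x+k+\alpha b$ after it. Otherwise $y\le x+k+1$ after it. Until the next pulse, $y-x$ grows by at most $\varepsilon$. This proves the claim, and the ergodic theorem gives $\rho(s+\varepsilon)-\rho(s)\le C\mu(K(s,b))$. ∎

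In the proofs of Theorems 1.1 and 1.2, the quantitative form of (1.3) enters only through the following estimate. There is $\eta>0$ such that for all small $r$, all $M\ge1$ and all $(\theta,s)$,
$$\frac1M\#\{0\le m<M: T^m\theta\in K(s,r)\}\le r^{1/2}+CM^{-\eta}. \tag{4.2}$$
To see this, note that approximation by Fejér means and (1.3) bound the deviation of the Birkhoff averages of a Lipschitz function $g$ from its integral by $CM^{-4\eta}\|g\|_{\rm Lip}$, for some $\eta>0$. If $r\ge M^{-2\eta}$, apply this to a function that equals $1$ on $K(s,r)$ and vanishes outside its $r$-neighbourhood. This neighbourhood has measure at most $3\mu(K(s,2r))$. Smaller $r$ are covered by the monotonicity of $K(s,r)$ in $r$.

## 5 Finiteness of the number of responses

**Proposition 5.1.** *For every $s$ there is an integer $q(s)\ge1$ such that for almost every $\theta$ the complete orbits form a sequence $(A^i)_{i\in\mathbb Z}$ with*
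$$A^i<A^{i+1},\qquad A^{i+q(s)}=A^i+1.$$
*The minimal gap $g(\theta)=\min_i(A^{i+1}(0)-A^i(0))$ satisfies $\mu\{g\le\delta\}\le\delta^{1-o(1)}$.*

*Proof.* Let $R_\delta$ be the set of $\theta$ with $T^m\theta\notin K(s,\delta\alpha^m)$ for all $m\ge0$. Its complement has measure at most $\delta^{1-o(1)}$. If $\theta\in R_\delta$, then by induction two complete orbits that are within $\delta$ at time $0$ have the same labels from then on, and are within $\delta\alpha^m$ at time $m$.

Fix $\delta_0$ with $\mu(R_{\delta_0})>0$. Almost surely $T^{-m}\theta\in R_{\delta_0}$ for infinitely many $m>0$. Then the values of the complete orbits at time $0$ are covered, modulo $1$, by $\lceil1/\delta_0\rceil$ sets of arbitrarily small diameter. So they are finite in number.

By Proposition 4.2(a), almost surely no complete orbit takes an integer value at a pulse. Then distinct complete orbits never meet. Their number modulo $1$ is $T$-invariant and hence almost surely constant.

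Finally, $g(T^m\theta)\to0$ on $R_\delta\cap\{g\le\delta\}$. Since $g>0$, this set is null by Poincaré recurrence. ∎

Let $\sigma^i_m$ be the label of $A^i$ at the pulse $(1,m)$. The function
$$\varphi(\theta)=\sum_{i=1}^{q(s)}(\sigma_1^i-\sigma_0^i)$$
is bounded, non-negative, integer-valued and independent of the enumeration. It satisfies $\int\varphi\,d\mu=q(s)\rho(s)$.

Now fix $s_*$ in the interior of $I$ and let $q=q(s_*)$. Constants may from now on depend on $s_*$. Fix an integer $B>\max(1,1/\eta)$. To each small $\varepsilon$ we associate the scales
$$\delta=\varepsilon\log(1/\varepsilon),\qquad n=\lceil\log^2(1/\varepsilon)\rceil,\qquad N=n^B.$$
An integer $m$ is a *cut* for $(\theta,s)$ if the following two conditions hold.

* There is no $\delta$-critical pulse in $[m-n,m+n]$.
* On the pulses in this interval, the complete orbits with $\varepsilon$-close parameters have at most $q$ label sequences in total, up to additive constants.

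**Lemma 5.2.** *There is an open interval $J\ni s_*$ such that for all sufficiently small $\varepsilon$, all $s\in J$ and all $\theta$, any $N$ consecutive integers contain a cut.*

*Proof.* Let $r>0$ be small. For almost every $\theta_0$, choose a time $b\in(-1,0)$ at which no pulse occurs, and take open intervals of length $r$ around the points $A^i(b)$ for $(\theta_0,s_*)$. Limits of complete orbits are complete orbits. So for parameters near $(\theta_0,s_*)$, every complete orbit lies in one of these intervals at time $b$.

Taking a finite union of slightly smaller neighbourhoods, we obtain $J$ and an open set $U\subset\Theta$ with $\mu(U)>1/2$ and the following property. If $\theta\in U$, $s\in J$ and $\varepsilon$ is small, there is a time $b\in(-1,0)$, at distance at least $c$ from all pulses, at which the complete orbits with $\varepsilon$-close parameters lie, modulo $1$, in $q$ intervals of length $r$.

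Take two such orbits in the same interval, and suppose their labels first differ after time $b$ on a cluster that begins in $[k,k+1]$. By Lemma 3.2(a) and (d), one of them is within $C(r\alpha^k+\varepsilon)$ of an integer just before this cluster. Hence $T^k\theta\in K(s,r_k)$, where $r_k=\max(2Cr\alpha^k,\delta)$ and $C$ is independent of $r$. Consequently $m+n$ is a cut for an arbitrary $\theta$ whenever
$$T^m\theta\in U\quad\text{and}\quad T^{m+k}\theta\notin K(s,r_k)\ \text{ for } -1\le k\le2n.$$

By unique ergodicity, the first condition holds for at least half of the integers $m\in[0,N/2)$ when $\varepsilon$ is small. By (4.2), the second fails for a proportion of at most $Cr^{1/2}+Cn(\delta^{1/2}+N^{-\eta})$. This is less than $1/2$ if first $r$ and then $\varepsilon$ is chosen small. ∎

We call $\theta$ *exceptional* for $s$ if it lies in the invariant null set excluded in Proposition 5.1, or if two distinct complete orbits have the same labels on $[-n/2,0]$. In the second case $g(\theta)\le C\alpha^{n/2}$. So the exceptional set has measure at most $\varepsilon^3$.

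Cuts occur at time $0$ with probability at least $1/N$. Some non-exceptional $\theta$ therefore has a cut at $0$, and it follows that
$$q(s)\le q(s_*)\qquad\forall s\in J. \tag{5.1}$$
Thus $q(\cdot)$ is upper semicontinuous, and $\Lambda=\{s\in J:q(s)=q\}$ is closed in $J$.

## 6 The slope of the rotation number

Let $s\in\Lambda$, let $m$ be a cut, and suppose $T^m\theta$ is not exceptional. Then the $A^i$ exhaust the label sequences available on $[m-n,m+n]$. So every complete orbit $y$ with $\varepsilon$-close parameters has there the labels of exactly one $A^i$. We call $i$ the *index* of $y$ at $m$. It satisfies
$$i=q\big(y(m)-A^0(m)\big)+O(1). \tag{6.1}$$
At the remaining cuts we define the index to be $\lfloor q(y(m)-A^0(m))\rfloor$.

A *block* is an interval $[m,m']$ between consecutive cuts. The *gain* of $y$ on a block is the increase of its index. Gains are $O(N)$. By (6.1), a complete orbit for $(\theta,s')$ almost surely gains $q(\rho(s')-\rho(s))$ per unit time in the long run.

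For $|h|\le\varepsilon$ let
$$\Delta_h(\theta)=\varphi(\theta+h)-\varphi(\theta),\qquad \tau(h)=\sum_{k=m}^{m'-1}\Delta_h(T^k\theta).$$
A block is *clean* for $h$ if none of $T^m\theta$, $T^{m'}\theta$, $T^m\theta+h$ and $T^{m'}\theta+h$ is exceptional. Let $v_j=e_j-(1,\dots,1)$. A shift in the direction $v_j$ makes all inputs except the $j$-th arrive earlier.

**Lemma 6.1.** *There is a negative power $c_1$ of $2$ such that the following holds for small $\varepsilon$, on blocks that are clean for the shifts involved. All orbits are complete.*

*(a) Every orbit for $(\theta+h,s)$ has gain $\tau(h)$.*

*(b) If the block contains no $\delta$-critical pulse, then all gains and all terms of $\tau(h)$ vanish.*

*(c) If $|h|\le c_1\varepsilon$, then orbits for $(\theta,s+\varepsilon)$ gain at least $\tau(h)$, and orbits for $(\theta,s-\varepsilon)$ gain at most $\tau(h)$.*

*(d) If all $\delta$-critical pulses in the block have type $j$, then orbits for $(\theta,s+c_1\varepsilon)$ gain at most $\tau(\varepsilon v_j)$, and orbits for $(\theta,s-c_1\varepsilon)$ gain at least $\tau(-\varepsilon v_j)$.*

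*Proof.* (a) Let $\tilde A^i$ be the complete orbits for $(\theta+h,s)$, with labels $\tilde\sigma^i_k$. The index of $\tilde A^i$ at $m$ is a strictly increasing function of $i$ that commutes with addition of $q$. Hence it equals $i+\pi_m$ for some integer $\pi_m$. Then
$$\sum_{i=1}^q(\tilde\sigma^i_m-\sigma^i_m)=\sum_{i=1}^q(\sigma_m^{i+\pi_m}-\sigma_m^i)=\pi_m.$$
The same holds at $m'$, and $\tau(h)$ telescopes to $\pi_{m'}-\pi_m$.

(b) Compare an orbit of index $i$ at $m$ with $A^i$. Their labels agree on $[m-n,m]$, and $\alpha^n\ll\varepsilon$. By Lemma 3.2(a), from time $m$ on we have $|D_k|\le C\varepsilon$ as long as the labels keep agreeing. By Lemma 3.2(d), all pulses of the first cluster on which they differ are $\delta$-critical. So the labels agree on $[m-n,m'+n]$.

(c), (d) Compare the given orbit with the orbit for the shifted phase that has the same index at $m$. Name the two orbits $x,y$ in such a way that the assertion is that $y$ gains at least as much as $x$. Then
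$$\Delta s=\varepsilon,\ |\Delta\theta|\le c_1\varepsilon\ \text{ in (c)},\qquad \Delta\theta=\varepsilon v_j,\ \Delta s=-c_1\varepsilon\ \text{ in (d)}.$$
We show by induction that $y$ never has the smaller label on a cluster meeting $[m,m']$. Suppose this is true before the $k$-th cluster. Choose $r_1$ such that any $r_1$ consecutive clusters contain all types and include an index $l$ with $a_{l+1}-a_l\ge c$.

Iterate Lemma 3.2(a), starting after the last cluster on which the labels differed. There $D\ge c$ by Lemma 3.2(b). If there is no such cluster, start near time $m-n$, where $|D|\le C$.

If fewer than $r_1$ steps are involved, then $D_k\ge c\beta^{dr_1}-C\varepsilon$. Otherwise the initial value contributes at least $-C\alpha^n$. In (c), the terms with $\Delta s$ are non-negative and contribute at least $c\varepsilon$, while those with $\Delta\theta$ contribute at least $-Cc_1\varepsilon$. In (d) these roles are exchanged. In all cases
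$$D_k\ge c_2\varepsilon, \tag{6.2}$$
with $c_2>0$ independent of the sufficiently small constant $c_1$.

Now suppose $y$ has the smaller label on the $k$-th cluster. In (c), Lemma 3.2(c) gives $D_k\le Cc_1\varepsilon+C\varepsilon^2$, which contradicts (6.2) for small $c_1$.

In (d), it gives $0<D_k\le C\varepsilon$. By Lemma 3.2(d), all pulses of the cluster are then $\delta$-critical. They lie in the block, since there are no critical pulses near a cut. So the cluster is a single pulse of type $j$. As $\Delta\theta_j=0$, Lemma 3.2(c) now gives $D_k\le C\varepsilon^2$, again contradicting (6.2).

Thus the labels of $y$ are at least those of $x$ on $[m'-n,m']$. If $y$ had the smaller index at $m'$, the opposite inequality would hold as well, and $T^{m'}\theta$ would be exceptional. ∎

For $r=1,2,3$, let $Y_j^r$ be the set of $\theta$ with an $r\delta$-critical pulse of type $j$ in $[-2rN,2rN]$. Let
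$$W=\bigcup_{i\ne j}Y_i^3\cap Y_j^3.$$
If $d\ge3$, then $\mu(W)\le\varepsilon^{2-o(1)}$ by Proposition 4.2(b). If $d=2$, let $\mathcal E$ be the set of $s\in I$ for which $W\neq\emptyset$ for infinitely many dyadic values $\varepsilon=2^{-k}$. It does not depend on $s_*$.

**Proposition 6.2.** *Let $d\ge3$. There are $c,C,\varepsilon_1>0$ and numbers $H(s)\ge0$ such that for all $s\in\Lambda$ and $|u|\le\varepsilon_1$,*
$$cH(s)|u|-C|u|^{3/2}\ \le\ |\rho(s+u)-\rho(s)|\ \le\ CH(s)|u|+C|u|^{3/2}. \tag{6.3}$$
*If $d=2$ and $s_*\notin\mathcal E$, the same holds for $s=s_*$.*

*Proof.* We use only small dyadic $\varepsilon$, so that $\mu(W)\le\varepsilon^{2-o(1)}$ in both cases. For $|u|\le\varepsilon$ let
$$\Phi_\varepsilon(u)=\sum_{j=1}^d\int_{Y_j^2}\Delta_{uv_j}\,d\mu.$$

*Linearity of $\Phi_\varepsilon$.* By Lemma 6.1(b), $\Delta_h$ vanishes outside $\bigcup_iY_i^1$, except on a set of measure at most $\varepsilon^2$. We may therefore replace $Y_j^2$ in the integral by any measurable set between $Y_j^1$ and $Y_j^3$, at a cost of $O(\mu(W)+\varepsilon^2)$. One such set is $Y_j^2+uv_j$. Since
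$$\Delta_{(u+u')v_j}(\theta)=\Delta_{uv_j}(\theta)+\Delta_{u'v_j}(\theta+uv_j),$$
the translation invariance of $\mu$ gives
$$\Phi_\varepsilon(u+u')=\Phi_\varepsilon(u)+\Phi_\varepsilon(u')+O(\varepsilon^{3/2}) \tag{6.4}$$
whenever all three terms are defined.

The set of $\theta$ with a $\delta$-critical pulse of type $j$ in $[-3N,3N]$ is an admissible replacement both at scale $\varepsilon$ and at scale $\varepsilon/2$. Together with (6.4), this yields
$$\Phi_\varepsilon(\varepsilon)=2\Phi_{\varepsilon/2}(\varepsilon/2)+O(\varepsilon^{3/2}).$$
Hence $\Phi_\varepsilon(\varepsilon)/\varepsilon$ converges to a number $H(s)$, with error $O(\varepsilon^{1/2})$. Using (6.4) again,
$$\Phi_\varepsilon(u)=H(s)u+O(\varepsilon^{3/2})\qquad\text{for }u=\pm\varepsilon,\ \pm c_1\varepsilon. \tag{6.5}$$

*Comparison with $\rho$.* Call a block $[m,m']$ *good* if $T^m\theta\notin W$ and the block is clean for all $uv_j$ with $u$ as in (6.5). The other blocks have frequency at most $\varepsilon^{2-o(1)}$. They contribute $O(\varepsilon^{3/2})$ per unit time to any sum of gains or of values of $\Delta_h$.

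A good block either contains no $\delta$-critical pulse, or contains such pulses of exactly one type $j$. In the first case Lemma 6.1(b) applies. In the second case, all $T^k\theta$ with $m\le k<m'$ lie in $Y_j^2$ and in no other $Y_i^2$. By the ergodic theorem, the sum of $\tau(uv_j)$ over good blocks of the second kind, with $j$ the type of the block, is therefore $\Phi_\varepsilon(u)+O(\varepsilon^{3/2})$ per unit time.

Summing Lemma 6.1(c) and (d) over the blocks and using (6.5), we obtain
$$
\begin{aligned}
q\,|\rho(s\pm\varepsilon)-\rho(s)|&\ge c_1H(s)\varepsilon-C\varepsilon^{3/2},\\
q\,|\rho(s\pm c_1\varepsilon)-\rho(s)|&\le H(s)\varepsilon+C\varepsilon^{3/2}.
\end{aligned}
$$
The second inequality shows that $H(s)\ge0$. As $\rho$ is monotone, (6.3) follows for all small $u$. ∎

*Proof of Theorem 1.1.* The function $\rho$ is continuous and monotone. By de la Vallée Poussin's theorem, the singular part of the measure $d\rho$ is carried by the set where $\rho'=+\infty$. Proposition 6.2 with $s=s_*$ shows that this set is empty for $d\ge3$ and contained in $\mathcal E$ for $d=2$.

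In the second case, Proposition 4.2(c) and Corollary 4.3 show that the parameters with $W\ne\emptyset$ at scale $\varepsilon$ have $d\rho$-measure at most $\varepsilon^{1-o(1)}$. The Borel–Cantelli lemma gives $d\rho(\mathcal E)=0$. ∎

## 7 Plateaus for three or more pacemakers

Let $d\ge3$. We call $s$ *flat* if $\rho'(s)=0$, and *steep* if all four Dini derivatives at $s$ are positive and finite. By (6.3), every parameter is either flat or steep, according to whether $H(s)=0$ or $H(s)>0$.

**Proposition 7.1.** *There is $C$ such that for every flat $s\in\Lambda$ we have $\rho(s)=k\cdot\omega/q$ with $k\in\mathbb Z^d$ and $|k|\le C$.*

*Proof.* We need the following statement, in which the required smallness of $\varepsilon$ is independent of $s$.

**Claim 7.2.** *For small $\varepsilon$ and $|h|\le c_1\varepsilon$, there is an integer-valued function $G$ with $\Delta_h=G\circ T-G$ and $\|G\|_1\le\varepsilon^{1/2}$.*

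*Proof.* Apply Lemma 6.1(c) with $h$ and with $0$. On a clean block, an orbit for $s+\varepsilon$ then gains at least $|\tau(h)|$ more than an orbit for $s-\varepsilon$. As $H(s)=0$, (6.3) shows that the sum of $|\tau(h)|$ over all blocks is at most $C\varepsilon^{3/2}$ per unit time.

Let $m\le0$ be the last cut up to time $0$, and put
$$\Gamma_h^\varepsilon(\theta)=\sum_{k=m}^{-1}\Delta_h(T^k\theta).$$
The function $\Delta_h-\Gamma_h^\varepsilon\circ T+\Gamma_h^\varepsilon$ vanishes unless a block ends at time $1$. In that case it equals $\tau(h)$. Hence
$$\|\Delta_h-\Gamma_h^\varepsilon\circ T+\Gamma_h^\varepsilon\|_1\le C\varepsilon^{3/2}. \tag{7.1}$$
Further $|\Gamma_h^\varepsilon|\le CN$, and $\Gamma_h^\varepsilon$ vanishes outside $\bigcup_jY^1_j$ up to a set of measure $\varepsilon^2$. Thus $\|\Gamma^\varepsilon_h\|_1\le\varepsilon^{1-o(1)}$.

To compare two scales, let
$$E(\theta)=\Gamma_h^\varepsilon(\theta)-\Gamma_{h/2}^{\varepsilon/2}(\theta)-\Gamma_{h/2}^{\varepsilon/2}(\theta+h/2).$$
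By (7.1), $\|E\circ T-E\|_1\le C\varepsilon^{3/2}$. Outside $Y=\bigcup_jY_j^3$, the function $E$ vanishes up to a set of measure $C\varepsilon^2$.

By (4.2), the proportion of visits to $Y$ among any $N^B$ consecutive iterates is at most $CN(\delta^{1/2}+N^{-B\eta})<1$. Telescoping up to the first iterate outside $Y$, we get
$$\|E\|_1\le CN^B(\varepsilon^{3/2}+N\varepsilon^2)\le\varepsilon^{4/3}.$$
Therefore the integer-valued functions
$$G_k(\theta)=\sum_{l=0}^{2^k-1}\Gamma_{h/2^k}^{\varepsilon/2^k}(\theta+lh/2^k)$$
satisfy $\|G_{k+1}-G_k\|_1\le2^{-k/3}\varepsilon^{4/3}$. They converge in $L^1$ to an integer-valued function $G$ with $\|G\|_1\le\varepsilon^{1/2}$. Finally, (7.1) gives
$$\|\Delta_h-G_k\circ T+G_k\|_1\le C2^{-k/2}\varepsilon^{3/2}\to0.\qquad\circ$$

The rest of the argument is modelled on the ergodic-theoretic treatment of bounded remainder sets (compare [13]). Suppose that $m\ge1$ and $T^m$ is the translation by some $h$ with $|h|\le c_1\varepsilon$. Then $\Delta_h=\varphi_m\circ T-\varphi_m$, where $\varphi_m=\sum_{k=0}^{m-1}\varphi\circ T^k$. By ergodicity, $\varphi_m-G$ is an integer constant. Integration gives
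$$\operatorname{dist}(mq\rho(s),\mathbb Z)\le\varepsilon^{1/2}. \tag{7.2}$$

So the homomorphism $T^m0\mapsto mq\rho(s)\bmod1$ is uniformly continuous on a dense subgroup of $\Theta$. It extends to a character $\theta\mapsto-\sum_{j\ge2}k_j\omega_j\theta_j \bmod 1$. By (7.2), this character stays within $1/4$ of zero on a neighbourhood of the origin that does not depend on $s$. Hence the $k_j$ are bounded. Evaluating at $T0$ gives $q\rho(s)=k\cdot\omega$ for some integer $k_1$, which is bounded because $\rho$ is bounded on $I$. ∎

**Proposition 7.3.** *There is $\alpha_0=\alpha_0(I,\omega)>0$ such that $\alpha\le\alpha_0$ implies $q(s)=1$ for all $s\in I$.*

*Proof.* In this proof $\alpha\le1/2$, and constants depend only on $I$ and $\omega$. Let $\Theta_0$ be the set of $\theta$ without simultaneous pulses for which the first pulse after time $0$ is not of type $1$. Then $\mu(\Theta_0)\ge c$.

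After an integer translation, every orbit satisfies $x(0^+)\in[0,\alpha]$. Let $z$ be an orbit with $z(0^+)=0$. Suppose that $\theta\in\Theta_0$, and that the labels of some normalised orbit $x$ first differ from those of $z$ at a pulse $Q$ of type $j$. Let $P$ be the first pulse of the maximal run of consecutive type $j$ pulses ending at $Q$. Such runs have bounded length. Say $P$ is the $r$-th pulse after time $0$. The choice of $\Theta_0$ ensures $r\ge1$.

We have $|x(t_P)-z(t_P)|\le\alpha^r$. So there is a point $\zeta$ within $\alpha^r$ of $z(t_P)$ whose formal orbit, with the labels of $z$, reaches an integer at $Q$. All time gaps in the run equal $p_j$. Hence $\zeta$ is determined by this integer and the word up to $Q$, independently of $\theta$.

For a fixed word, $z(t_P)$ is a function of $\theta$. By (3.2), its derivative with respect to $\theta_i$ is at most $-s/2$, where $i\neq j$ is the type of the pulse before $P$. Each choice of word and integer thus accounts for a set of measure at most $C\alpha^r$, and there are at most $C^r$ choices.

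For small $\alpha$ we have $\sum_{r\ge1}C^{r+1}\alpha^r<\mu(\Theta_0)$. So with positive probability all normalised orbits have the same labels at positive times, and converge to each other. If $q(s)\ge2$, this gives $g(T^m\theta)\to0$ on a set of positive measure, contradicting Poincaré recurrence. ∎

*Proof of Theorem 1.2.* Part (a) follows from Propositions 6.2 and 7.1 with $s=s_*$.

Next, suppose $s_*$ is steep. By (6.3), $H$ is bounded on $\Lambda$. Choose $u\in(0,\varepsilon_1]$ with $\rho(s_*+u)-\rho(s_*)>2Cu^{3/2}$, where $C$ is as in (6.3). By continuity this inequality persists near $s_*$, so that $H\ge u^{1/2}$ on $\Lambda$ near $s_*$. After shrinking $J$, we conclude that
$$\text{all Dini derivatives of }\rho\text{ at points of }\Lambda\text{ lie in }[c,C]. \tag{7.3}$$

(b) Let $I'$ be an open interval on which $\rho$ is not constant. We may assume $I'\subset I$. It contains steep points. Choose a steep point $s_*\in I'$ with minimal $q(s_*)$, and choose $J\subset I'$ as in (7.3).

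By (5.1) and minimality, all points of the open set $J\setminus\Lambda$ are flat. So $\rho$ is constant on each of its components. Any such component has an endpoint in $\Lambda$, and this contradicts (7.3). Hence $\Lambda=J$, and $\rho$ is bi-Lipschitz on $J$.

The open interval $\rho(J)$ is disjoint from $\mathcal H$. Applying this to preimages of open intervals shows that $\mathcal H$ is nowhere dense.

The neuron is silent for $s<1-\alpha$, and $\rho(s)\to\infty$ as $s\to\infty$. Let $s_*$ now be the largest zero of $\rho$. Then $\varphi=0$ almost surely, so complete orbits have constant labels. Complete orbits with the same labels coincide, and hence $q(s_*)=1$. Thus $\Lambda=J$ by (5.1). By Proposition 7.1, only finitely many plateaus meet $J$. So $\mathcal H$ does not accumulate at $0$.

(c) Apply Proposition 7.3 to an interval $I$ containing $I_0$ in its interior. Then $\Lambda=J$ for every $s_*\in I_0$. By Proposition 7.1 and compactness, $\rho$ takes only finitely many values at the flat points of $I_0$. Near every other point, $\rho$ is bi-Lipschitz by (7.3). ∎

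## 8 Construction of plateaus for two pacemakers

We now prove Theorem 1.3. Let $d=2$ and $p=p_2$, so that $\Theta=\mathbb R/p\mathbb Z$. Write $\|m\|=\operatorname{dist}(m,p\mathbb Z)$. By (1.3),
$$\sum_{m\ge1,\ \|m\|\le u}\alpha^m=o(u)\qquad(u\to0). \tag{8.1}$$
The small positive numbers $k_1\omega_1+k_2\omega_2$ are exactly the numbers $\ell/p$, where $\ell>0$ is small and $\ell\equiv k \pmod p$ for an integer $k\ne0$. Given such an $\ell$, we construct orbits that fire exactly when $T^m\theta$ lies in an interval of length $\ell$.

*The silent orbit.* Formal orbits with bounded label increments can be started at time $-\infty$, by contraction. The bounds from (3.2) pass to their difference quotients.

Consider the formal orbit with all labels zero. Its value is a function $G(u_1,u_2,s)$ of $s$ and of the times $u_1\in(0,1]$, $u_2\in(0,p]$ elapsed since the last pulses of the two types. Define $s_0$ by $G(1,p,s_0)=1$. For $s$ near $s_0$, the function $G$ increases in each variable with difference quotients in $[c,C]$.

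Fix a small $r>0$. If $s$ is close enough to $s_0$, the silent orbit is below $1$ at every pulse, except possibly at the first of two pulses that are less than $r$ apart.

*The effect of earlier spikes.* Let $|\theta|<r$, and let $z\in\{0,1\}^{\mathbb N}$ satisfy $z_m=0$ unless $\|m\|\le2r$. If $z_m=1$, there is a close pair of pulses at time $-m$. Consider the formal orbit whose label rises by one just before each of these pairs, is otherwise constant, and ends at $0$. Let $X_z(\theta,s)$ be its value at the first pulse of the pair at time $0$.

As $\theta$ varies, only pulses with equal labels change their order. Hence $X_z$ is continuous, and (3.2) gives the following, with constants independent of $r$ and $z$.

1. $X_z$ increases in $s$, increases in $\theta$ on $(-r,0]$, and decreases in $\theta$ on $[0,r)$. The absolute values of the difference quotients lie in $[c,C]$.
2. Changing $z_m$ from $0$ to $1$ lowers $X_z$ by a positive amount of at most $\alpha^m$. Moreover, $X_z$ is continuous in $z$ in the product topology.
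3. $X_0(0,s_0)=1$.

For $a\in[-\ell,0]$ let $b=a+\ell$ and $S=[a,b)$. Put
$$z(\theta)_m=\mathbf 1_S(\theta+m),\qquad Z(\theta)=X_{z(\theta)}(\theta,s).$$

**Claim 8.1.** *Let $\ell$ and $|s-s_0|$ be small. If*
$$Z(a^-)\le1\le Z(a^+)\quad\text{and}\quad Z(b^-)\ge1\ge Z(b^+), \tag{8.2}$$
*then $\rho(s)=\ell/p$.*

*Proof.* As $\theta$ increases, $z(\theta)_m$ switches on at $a-m$ and off at $b-m$. Between $a$ and a point at distance $u$ from it, only entries with $\|m\|\le u$ can switch on. By properties 1 and 2 and by (8.1),
$$Z(a+u)\ge Z(a^+)+cu-o(u),\qquad Z(a-u)\le Z(a^-)-cu+o(u),$$
as long as the arguments lie in $(-r,0]$. The same reasoning applies on $[0,r)$ at the point $b$, with the entries that switch off. If $r$ was chosen small, we obtain $Z>1$ on $(a,b)$ and $Z<1$ on $(-r,r)\setminus[a,b]$.

For almost every $\theta\in\Theta$, consider the formal orbit whose label rises just before the pair at time $m$ exactly when $T^m\theta\in S$. Measured from its latest label, it never exceeds the silent orbit. So at pulses it lies in $(1,2)$ where the label rises, and below $1$ everywhere else. It also stays non-negative after each rise, and rises occur arbitrarily far in the past. Hence it satisfies (3.1), and its rotation number is $\mu(S)=\ell/p$. ∘

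*Proof of Theorem 1.3.* It remains to solve (8.2) for an interval of parameters $s$. The four sequences $z(a^\pm)$ and $z(b^\pm)$ do not depend on $a$. If $k>0$, the $k$-th entry switches off at $a$, and nothing switches at $b$. If $k<0$, the $|k|$-th entry switches on at $b$, and nothing switches at $a$. By property 2,
$$Z(a^-)\le Z(a^+)\quad\text{and}\quad Z(b^-)\ge Z(b^+),$$
and exactly one of these inequalities is strict.

By property 1, the equations $Z(a^\pm)=1$ define continuous, strictly decreasing functions $s=P^\pm(a)$ on $[-\ell,0]$. The equations $Z(b^\pm)=1$ define continuous, strictly increasing functions $s=Q^\pm(a)$.

The four sequences are supported on $\{m:\|m\|\le\ell\}$. By (8.1) and properties 1–3, all four functions are therefore within $C\ell$ of $s_0$, and for small $\ell$,
$$P^\pm(-\ell),\ Q^\pm(0)\ \ge\ s_0+c\ell,\qquad P^\pm(0),\ Q^\pm(-\ell)\ =\ s_0+o(\ell).$$
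Condition (8.2) reads
$$P^+(a)\le s\le P^-(a),\qquad Q^-(a)\le s\le Q^+(a).$$
One of these two regions is a band of positive width. The other is the graph of a continuous, strictly monotone function, which passes from one side of the band to the other. Their intersection thus projects onto a set containing an interval of values of $s$. By Claim 8.1, $\ell/p\in\mathcal H$. ∎
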